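# Sharp Rates for the Inner Loop of Exterior-point Optimization under a Rank Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exterior-point solver NExOS minimizes a smooth, strongly convex cost over a nonconvex set by applying Douglas–Rachford splitting to penalized problems. From an arbitrary initial point, its inner loop is known to converge subsequentially, with smallest residual $o(1/\sqrt k)$ after $k$ iterations. We determine how far this can be improved for $m\times d$ matrices of rank at most $r$ and bounded spectral norm, where $1\le r<m\le d$. The penalty parameter is fixed, and the step size is below the inverse smoothness constant. Put $N=r(m-r)$. For costs of class $C^p$, with $p\ge2$ an integer, we prove the rate $o(k^{-\omega})$, where $\omega=\max\{1/2,\,(p-1)/(p+N-2)\}$. We construct costs and initial points that attain this rate up to a logarithmic factor. When $p\ne N$, no prescribed factor tending to zero can be gained. The exponent $1/2$ is therefore optimal exactly when $p\le r(m-r)$. We also prove that the iterates always converge if $m=2$, and that for every $m\ge3$ they can fail to converge for a $C^\infty$ cost. The examples have bounded iterates and condition number arbitrarily close to one.

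## 1 Introduction

We are concerned with the worst-case behavior of the nonconvex exterior-point optimization solver (NExOS) of Das Gupta, Stellato, and Van Parys [6] on the problem

$$
\begin{array}{ll}\text{minimize}& F(x):=f(x)+(\beta/2)\|x\|^2\\ \text{subject to}& x\in\mathcal X:=\{x\in\mathbf E\mid \operatorname{rank}x\le r,\ \|x\|_2\le\Gamma\}.\end{array}\tag{$\mathcal P$}
$$

Here $\mathbf E=\mathbf R^{m\times d}$ with $1\le r<m\le d$, and $\beta,\Gamma>0$. The norms $\|\cdot\|$ and $\|\cdot\|_2$ are the Frobenius and spectral norms, and $f$ is strongly convex with Lipschitz gradient. For decreasing values of $\mu>0$, NExOS runs Douglas–Rachford splitting (DRS) on

$$
\text{minimize}\quad F(x)+\operatorname{dist}(x,\mathcal X)^2/(2\mu).\tag{$\mathcal P_\mu$}
$$

The global guarantee for this inner loop is [6, Theorem 2]. A subsequence of the iterates converges to a stationary point of $(\mathcal P_\mu)$, and the smallest gradient among the first $k$ iterates is $o(1/\sqrt k)$.

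One might expect much more. The cost is strongly convex, the only nonconvexity comes from a fixed semialgebraic set, and the iterates stay in a bounded region of a fixed space. We show that the answer depends on how the number of derivatives of $f$ compares with

$$N=r(m-r),$$

the dimension of the Grassmannian of possible column spaces.

### 1.1 Related work

*Nonconvex splitting.* The guarantee in [6] rests on Li and Pong [9] and on Themelis and Patrinos [11]. The latter prove the $o(1/\sqrt k)$ residual rate and show that their step size range is tight. For semialgebraic data, Łojasiewicz inequalities give convergence of the whole sequence [9]. Schneider and Uschmajew [10] obtain related results for line-search methods with analytic costs on low-rank matrices. These arguments do not cover general $C^p$ or $C^\infty$ costs.

*Lower bounds.* Cartis, Gould, and Toint [4] show that the exponent $1/2$ is sharp for steepest descent, using iterates that escape to infinity. The oracle bounds of Carmon et al. [3] need a dimension that grows with the accuracy. The bounds in [2, 7] concern arbitrary query algorithms in low dimension, on instances that depend on the accuracy. Chen et al. [5] give an $\Omega(k^{-1/2})$ residual bound for convex ADMM in fixed dimension, with a different instance for each $k$. Our lower bounds follow one bounded trajectory of one instance. Our notion of optimality for a little-$o$ rate is the one used by Yang et al. [14] for accelerated convex minimization.

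*Near-critical values.* Our upper bound adapts the Taylor approximation argument behind Yomdin's quantitative Sard theorem [15, 16]. Our lower bound is modeled on Whitney's function that is not constant on an arc of critical points [13], and it uses Peano's threefold subdivision. Choosing the iterates first and interpolating afterwards is the method of [4]. Spiraling gradient trajectories of smooth functions are classical; see [1]. We are not aware of an earlier determination of the exponent below, even for gradient descent.

### 1.2 Contributions

For an integer $p\ge2$, put

$$
D=\min\{p,N\},\qquad \omega=\frac{p-1}{p+D-2}=\max\Big\{\frac12,\ \frac{p-1}{p+N-2}\Big\}.\tag{1}
$$

Fix $\mu$ and a step size in the range of [6, Theorem 2]. First, we prove the rate $o(k^{-\omega})$ for every $C^p$ cost and every initial point (Theorem 1). This improves on [6] whenever $p>N$. The exponent does not involve the longer side $d$ of the matrix.

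Second, we show that $\omega$ is optimal (Theorem 2). For $p\ne N$, even the little-$o$ cannot be made quantitative. Taking $p=2$, the rate in [6] admits no uniform improvement under its own assumptions once $m\ge4$, already for rank-one $4\times4$ matrices.

Third, we show that subsequential convergence can be strengthened to convergence for all admissible costs if and only if $m=2$ (Proposition 2 and Theorem 3).

The examples exist for every admissible choice of parameters, but the cost and the initial point depend on that choice. They are small perturbations of a quadratic, and we make no lower-bound claim for exactly quadratic costs.

*Organization of the paper.* In §2 we rewrite the inner loop as a descent method. Upper bounds are in §3, examples are in §4, and §5 concludes. The proofs are in the appendices.

## 2 Our approach

We fix $0<\alpha<L$, $\mu>0$, and a step size $0<\gamma<1/L$. The two assumptions of [6] are as follows.

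**Assumption 1.** The function $f$ is $\alpha$-strongly convex, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** The unconstrained minimizer of $F$ lies outside $\mathcal X$.

Our upper bounds use only the first, and our examples satisfy both. The letter $C$ denotes positive constants that may change between occurrences, and $A\asymp B$ means $C^{-1}B\le A\le CB$.

*The inner loop.* Set $\tau=\gamma/(1+\beta\gamma)$, $\nu=\tau+\mu$, and $\theta=\mu/\nu$. Let $\Pi$ be the set-valued projection onto $\mathcal X$. Algorithm 2 of [6], run without its stopping test, computes for $n\ge1$

$$
\begin{aligned}
x^n&=\operatorname{prox}_{\gamma f}(z^{n-1}), & v^n&=(2x^n-z^{n-1})/(1+\beta\gamma),\qquad P^n\in\Pi(v^n),\\
y^n&=\theta v^n+(1-\theta)P^n, & z^n&=z^{n-1}+y^n-x^n.
\end{aligned}
$$

The stopping test uses the fixed-point gap $\|x^n-y^n\|$. The rate in [6] concerns

$$
\operatorname{res}_n=\|\nabla F(x^n)+(x^n-\tilde P^n)/\mu\|,\qquad \tilde P^n\in\Pi(x^n),
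$$

which is the gradient norm of $(\mathcal P_\mu)$ at $x^n$ whenever that gradient exists. We treat both measures.

*A change of variables.* We work with the points $v^n$. With $*$ denoting convex conjugation, define

$$
H=\big(F^*-\tfrac\tau2\|\cdot\|^2\big)^*,\qquad \Phi=H+\tfrac1{2\nu}\operatorname{dist}(\cdot,\mathcal X)^2,
$$

$$
Z(v)=(1-\beta\gamma)v+2\tau\nabla H(v),\qquad G^n=\nabla H(v^n)+(v^n-P^n)/\nu.
$$

The function $\Phi$ is the Douglas–Rachford envelope of [11] in these coordinates. Its descent property is known, and we include a short proof.

**Lemma 1 (Descent form of the inner loop).** *Let Assumption 1 hold. Then $H$ is strongly convex with Lipschitz gradient, it is $C^p$ if $f$ is, and $Z$ is a bi-Lipschitz bijection. Moreover:*

*(i) We have $\nabla H(v^n)=\nabla F(x^n)$, $x^n=v^n+\tau\nabla H(v^n)$, $z^{n-1}=Z(v^n)$, and $x^n-y^n=\tau G^n$. Consequently,*

$$Z(v^{n+1})=Z(v^n)-\tau G^n.\tag{2}$$

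*(ii) We have $\|v^{n+1}-v^n\|\asymp\|G^n\|$ and $\Phi(v^{n+1})\le\Phi(v^n)-C^{-1}\|G^n\|^2$. The iterates are bounded, and $\sum_n\|G^n\|^2<\infty$.*

*(iii) We have $\|\tilde P^n-P^n\|+\operatorname{res}_n\le C\|G^n\|$, where $C$ depends only on $\tau$ and $\mu$.*

*Proof.* See Appendix A. ∎

## 3 Convergence analysis

By Lemma 1, an iteration with $\|G^n\|\asymp\epsilon$ lowers $\Phi$ by at least a multiple of $\epsilon^2$. We can therefore count such iterations by bounding the set of values that $\Phi$ takes at nearly stationary points. We first show that these points lie close to a set of dimension at most $N$.

Let $\mathcal G$ be the set of orthogonal projectors of rank $r$ on $\mathbf R^m$. It is a compact manifold of dimension $N$. The set $\mathcal X$ is the union of the convex sets

$$\mathcal K_E=\{x\mid Ex=x,\ \|x\|_2\le\Gamma\},\qquad E\in\mathcal G.$$

Let $J_E=H+\operatorname{dist}(\cdot,\mathcal K_E)^2/(2\nu)$, and let $v(E)$ be its unique minimizer.

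**Proposition 1 (Reduction to the Grassmannian).** *Let Assumption 1 hold. The map $E\mapsto v(E)$ is Lipschitz. If $E^n\in\mathcal G$ satisfies $P^n\in\mathcal K_{E^n}$, then*

$$
\|v^n-v(E^n)\|\le C\|G^n\|,\qquad 0\le\Phi(v^n)-\min J_{E^n}\le C\|G^n\|^2.
$$

*Proof.* See Appendix B.1. ∎

For $m=2$ the Grassmannian is a circle, and this forces convergence.

**Proposition 2 (Convergence for two rows).** *Let Assumption 1 hold and let $m=2$. Then $(x^n,y^n,z^n)$ converges, for every initial point and every choice of projections.*

*Proof.* See Appendix B.2. ∎

In general, we cover $v(\mathcal G)$ by small balls and replace $H$ on each ball by a Taylor polynomial. This gives the upper bound.

**Theorem 1 (Rate for $C^p$ costs).** *Let Assumption 1 hold, and let $f$ be $C^p$ for an integer $p\ge2$. With $\omega$ as in (1), for every initial point and every choice of projections,*

$$
\min_{n\le k}\|x^n-y^n\|=o(k^{-\omega}),\qquad \min_{n\le k}\operatorname{res}_n=o(k^{-\omega}).
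$$

*Proof.* See Appendix B.3. ∎

In particular, every exponent below $1$ is valid for $C^\infty$ costs.

## 4 Worst-case instances

We start from a quadratic for which $\Phi$ has a whole Grassmannian of stationary points. A small perturbation then moves the iterates along a prescribed curve in that Grassmannian. It remains to choose a curve that is as long as the smoothness of the perturbation allows.

*The unperturbed problem.* Put

$$
a=\Big(\frac{2}{\alpha+L+2\beta}-\tau\Big)^{-1},\qquad \sigma=\frac{a\nu}{1+a\nu},\qquad U=\frac\Gamma2\,[\,I_m\ \ 0\,],\qquad H_0(v)=\frac a2\|v-U\|^2.
$$

Since $\tau(L+\beta)<1$, we have $a>0$ and $0<\sigma<1$. Let

$$\mathcal S=\{(E+\sigma(I-E))U\mid E\in\mathcal G\}.$$

A point $v\in\mathcal S$ has $r$ singular values equal to $\Gamma/2$ and $m-r$ equal to $\sigma\Gamma/2$. Hence $\Pi$ is single-valued and smooth near $\mathcal S$, and $\Pi(v)=EU$. The choice of $\sigma$ gives

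$$
\nabla H_0(v)+(v-\Pi(v))/\nu=0\qquad(v\in\mathcal S).\tag{3}
$$

*Admissible curves.* Call $h:\mathbf R\to(0,\infty)$ *tame* if it is bounded and $C^\infty$, and $|h^{(j)}|\le C_jh$ for every $j$. Products of tame functions are tame. A tame function satisfies $h(s')\le e^{C|s-s'|}h(s)$.

**Definition 1 (Track).** A *track of order $p$* consists of a bounded $C^\infty$ curve $\xi$, defined on $\mathbf R$, and a tame function $h$, such that:

- (T1) $\|\xi^{(j)}\|\le C_jh$ for all $j\ge1$;
- (T2) $\|\xi(s')-\xi(s)\|\ge C^{-1}h(s)(s'-s)$ whenever $1\le s\le s'\le s+\frac12$;
- (T3) $\int_s^{s'}h^p\le C\|\xi(s')-\xi(s)\|^p$ whenever $s\ge1$ and $s'\ge s+\frac12$.

The function $h$ is the scale on which the curve may turn. Condition (T3) leaves enough room between two passages of the curve for a $C^p$ function to bridge their difference in height.

**Proposition 3 (Every track carries a trajectory).** *Let $(\xi,h)$ be a track of order $p\ge2$ in $\mathcal S$, and let $\delta$ be tame with $\delta(s)\to0$ as $s\to+\infty$. For $\eta_0>0$, let $s_n=s(n)$, where*

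$$\dot s=\eta(s):=\eta_0\,\delta(s)h(s)^{p-2},\qquad s(1)=2.$$

*If $\eta_0$ is small enough, there are a $C^p$ cost satisfying Assumptions 1 and 2 and an initial point such that, for all $n\ge1$,*

$$v^n=\xi(s_n),\qquad \operatorname{res}_n\asymp\|x^n-y^n\|\asymp\delta(s_n)h(s_n)^{p-1}.$$

*If also $\delta/h^j\to0$ as $s\to+\infty$ for every $j$, then a tail of this trajectory is generated by a $C^\infty$ cost satisfying both assumptions.*

*Proof.* See Appendix C.1. ∎

The map sending $Y\in\mathbf R^{(m-r)\times r}$ to the projector onto the range of $\binom{I}{Y}$ induces a smooth embedding $\mathbf R^N\to\mathcal S$. On bounded sets it is bi-Lipschitz with bounded derivatives, so it carries tracks to tracks. It is therefore enough to construct tracks in $\mathbf R^N$.

**Proposition 4 (A long track).** *Let $p\ge2$ and $\varrho=3^{1/(2D)}$. Let $\ell_1,\ell_2,\ldots\in(0,1]$ satisfy $\varrho^{-1}\le\ell_{i+1}/\ell_i\le\varrho$ and $\sum_i\ell_i<\infty$. If $p=N$, assume also that $\sum_i i\ell_i<\infty$. Then there are a track $(\xi,h)$ of order $p$ in $\mathbf R^N$ and a partition of $[0,\infty)$ into consecutive intervals $I_1,I_2,\ldots$ such that*

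$$|I_i|\asymp3^i,\qquad h\asymp\ell_i3^{-i/D}\ \text{ on }I_i.$$

*Proof.* See Appendix C.2. ∎

Together, these propositions give our main result.

**Theorem 2 (Optimality of the rate).** *Fix $1\le r<m\le d$, an integer $p\ge2$, and any $0<\alpha<L$, $0<\gamma<1/L$, and $\beta,\mu,\Gamma>0$.*

*(i) There are a $C^p$ cost satisfying Assumptions 1 and 2 and an initial point such that*

$$\min_{n\le k}\operatorname{res}_n\ge C^{-1}k^{-\omega}(\log k)^{-3p}\qquad\text{for all }k\ge2.$$

*(ii) Suppose $p\ne N$. For every positive sequence $\lambda_k\to0$, there are such a cost and an initial point with*

$$\limsup_{k\to\infty}\ \frac{\min_{n\le k}\operatorname{res}_n}{\lambda_k\,k^{-\omega}}=\infty.$$

*Both statements also hold with $\|x^n-y^n\|$ in place of $\operatorname{res}_n$.*

*Proof.* See Appendix C.3. ∎

A different track shows that Proposition 2 does not extend to three rows.

**Theorem 3 (Failure of convergence).** *Fix parameters as in Theorem 2, with $m\ge3$. There are a $C^\infty$ cost satisfying Assumptions 1 and 2 and an initial point for which the cluster points of $(x^n)$ form a simple closed curve.*

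*Proof.* See Appendix C.4. ∎

The same arguments apply to bounded trajectories of gradient descent.

**Corollary 1 (Gradient descent).** *Let $N,p\ge2$ be integers, define $\omega$ by (1), and let $0<\gamma<2/L$. Suppose $g\in C^p(\mathbf R^N)$ has $L$-Lipschitz gradient and the sequence $u^{n+1}=u^n-\gamma\nabla g(u^n)$ is bounded. Then $\min_{n\le k}\|\nabla g(u^n)\|=o(k^{-\omega})$. Within this class, the lower bound of Theorem 2(i) is attained with $\|\nabla g(u^n)\|$ in place of $\operatorname{res}_n$, and so is that of Theorem 2(ii) when $p\ne N$.*

*Proof.* See Appendix C.5. ∎

## 5 Conclusion

For $C^p$ costs on $(\mathcal P)$, a fixed penalty parameter, and $\gamma<1/L$, the worst-case exponent of the inner loop of NExOS is (1). Strong convexity reduces the relevant dimension to $r(m-r)$, but a condition number close to one does not improve the exponent further. In the critical case $p=N$, our bounds differ by a power of $\log k$, and we leave the exact rate open. We also leave open whether slow trajectories can arise from a set of initial points of positive measure.

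## A Proof of Lemma 1

Since $\gamma L<1$, we have $\tau<1/(L+\beta)$. Thus $H^*=F^*-\frac\tau2\|\cdot\|^2$ is strongly convex, and its gradient is Lipschitz with constant at most $1/\beta-\tau=\tau/(\beta\gamma)$. It follows that $H$ has Lipschitz gradient and is $(\beta\gamma/\tau)$-strongly convex. Hence $Z$ is Lipschitz and strongly monotone, so it is a bi-Lipschitz bijection. By the inverse function theorem, conjugation preserves the class of strongly convex $C^p$ functions with Lipschitz gradient.

(i) From $z^{n-1}=x^n+\gamma\nabla f(x^n)$ we get

$$v^n=x^n-\tau\nabla F(x^n)=\nabla H^*(\nabla F(x^n)).$$

This gives the first two identities. The other two follow from $z^{n-1}=2x^n-(1+\beta\gamma)v^n$ and $y^n=v^n-(\tau/\nu)(v^n-P^n)$.

(ii) Put $\Delta=v^{n+1}-v^n$ and $A=\langle\nabla H(v^{n+1})-\nabla H(v^n),\Delta\rangle$, so that $A\ge(\beta\gamma/\tau)\|\Delta\|^2$. By (2), $\|\Delta\|\asymp\|G^n\|$ and

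$$\langle G^n,\Delta\rangle=-\tfrac{1-\beta\gamma}{\tau}\|\Delta\|^2-2A.$$

Convexity of $H$ and the bound $\operatorname{dist}(v^{n+1},\mathcal X)\le\|v^{n+1}-P^n\|$ give

$$
\Phi(v^{n+1})-\Phi(v^n)\le\langle G^n,\Delta\rangle+A+\tfrac1{2\nu}\|\Delta\|^2\le-\tfrac1{2\tau}\|\Delta\|^2.
$$

The remaining claims hold because $\Phi$ is continuous and coercive.

(iii) Drop the index $n$ and put $e=\tilde P-P$. Since $\tilde P\in\Pi(x)$ and $P\in\Pi(v)$, we have $\|e\|^2\le2\langle x-P,e\rangle$ and $2\langle v-P,e\rangle\le\|e\|^2$. Substituting $x-P=\tau G+\theta(v-P)$ yields $(1-\theta)\|e\|\le2\tau\|G\|$. Finally,

$$\nabla F(x)+(x-\tilde P)/\mu=G+(\tau G-e)/\mu.\qquad∎$$

## B Proofs of the results in §3

### B.1 Proof of Proposition 1

Let $\Pi_\Gamma$ be the projection onto the convex set $\{\|x\|_2\le\Gamma\}$. It clips singular values, so it preserves column spaces. The projection of $v$ onto $\mathcal K_E$ is therefore $\Pi_\Gamma(Ev)$, and

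$$\nabla J_E(v)=\nabla H(v)+(v-\Pi_\Gamma(Ev))/\nu.$$

The functions $J_E$ have a common modulus of strong convexity and a common gradient at $0$. Hence $v(E)$ is bounded, and

$$\|v(E)-v(E')\|\le C\|\nabla J_{E'}(v(E))-\nabla J_E(v(E))\|\le C\|E-E'\|.$$

The point $P^n$ is also the projection of $v^n$ onto $\mathcal K_{E^n}$. Thus $\Phi(v^n)=J_{E^n}(v^n)$ and $G^n=\nabla J_{E^n}(v^n)$. Both estimates now follow from strong convexity. ∎

### B.2 Proof of Proposition 2

By Lemma 1, it suffices to show that $(v^n)$ converges. Its cluster set $\Omega$ is compact and connected, and $\Phi$ equals $\Phi_\infty:=\lim\Phi(v^n)$ on $\Omega$. By Proposition 1, every $u\in\Omega$ equals $v(E)$ for some $E$ with $J_E(u)=\min J_E=\Phi_\infty$. Suppose that $\Omega$ has more than one point.

Here $r=1$, so

$$\operatorname{dist}(u,\mathcal K_E)^2=\|u\|^2-\|Eu\|^2+(\|Eu\|-\Gamma)_+^2,$$

which is strictly decreasing in $\|Eu\|$. If some $u\in\Omega$ had equal singular values, then $J_E(u)=\Phi_\infty$ for all $E$. Any other cluster point $v(E')$ would then equal $u$, because $J_{E'}$ has a unique minimizer.

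So every $u$ near $\Omega$ has distinct singular values. The minimizer $E(u)$ of $E\mapsto J_E(u)$ is then the projector onto the leading left singular vector, and it is continuous in $u$. On $\Omega$ we have $u=v(E(u))$. Hence $E(\Omega)$ is a connected subset of the circle $\mathcal G$ with more than one point, and it has an interior point $E(u_0)$ with $u_0\in\Omega$.

On $E(\Omega)$ we have $\min J_E=\Phi_\infty$. Put $\Delta_n=\Phi(v^n)-\Phi_\infty$. Whenever $v^n$ lies in a small ball about $u_0$, Proposition 1 gives $\Delta_n\le C\|G^n\|^2$. Lemma 1(ii) then gives

$$\Delta_{n+1}\le(1-C^{-1})\Delta_n,\qquad \|v^{n+1}-v^n\|\le C\sqrt{\Delta_n}.$$

Choose $n$ with both $\|v^n-u_0\|$ and $\Delta_n$ small. Summing the geometric series shows that the later iterates stay in the ball and converge. This contradicts the assumption on $\Omega$. ∎

### B.3 Proof of Theorem 1

We use the following result; see [16, Chapter 4].

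**Lemma 2 (Paths in semialgebraic sets).** *For every semialgebraic family of compact subsets of $\mathbf E$ there is a constant $C$ with the following property. Each member has at most $C$ connected components. If it lies in a ball of radius $\rho$, any two points of a component are joined within it by a curve of length at most $C\rho$.*

By Lemma 1, it suffices to bound $\min_{n\le k}\|G^n\|$. Square summability gives $o(k^{-1/2})$, which settles the case $p\le N$. Assume $p>N$, and let

$$M(\epsilon)=\#\{n\mid \epsilon/2<\|G^n\|\le\epsilon\}.$$

We show that $M(\epsilon)=o(\epsilon^{-1/\omega})$ as $\epsilon\to0$. Since $G^n\to0$, summing over dyadic scales then gives $\#\{n\mid\|G^n\|>\epsilon\}=o(\epsilon^{-1/\omega})$, which implies the theorem.

*First step: covering.* Fix $A\ge1$ and put $h=A\epsilon^{1/(p-1)}$. For small $\epsilon$ we have $\epsilon\le h\le1$. By Proposition 1, the iterates counted by $M(\epsilon)$ lie in at most $Ch^{-N}$ closed balls of radius $Ch$ centered on $v(\mathcal G)$. In this proof, constants do not depend on $A$ or $\epsilon$.

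*Second step: counting in one ball.* Let $B$ be one of the balls, and let $T$ be the Taylor polynomial of $H$ of degree $p$ at its center. Uniform continuity of $\mathrm D^pH$ on bounded sets gives $\|\nabla H-\nabla T\|=o(h^{p-1})$ on $B$, uniformly over the balls. So, for $\epsilon$ small enough in terms of $A$,

$$\|\nabla H-\nabla T\|\le\epsilon,\qquad|H-T|\le C\epsilon h\qquad\text{on }B.$$

The counted iterates in $B$ therefore lie in

$$S=\{v\in B\mid \|\nabla T(v)+(v-P)/\nu\|\le2\epsilon\text{ for some }P\in\Pi(v)\}.$$

These sets are compact. They belong to one semialgebraic family, whose parameters are $\epsilon$, the ball, and the coefficients of $T$.

Put $\tilde\Phi=T+\operatorname{dist}(\cdot,\mathcal X)^2/(2\nu)$. For $v$ and $P$ as in the definition of $S$, the smooth function $T+\|\cdot-P\|^2/(2\nu)$ majorizes $\tilde\Phi$ and agrees with it at $v$. Along a curve in $S$ parametrized by arc length, $\tilde\Phi$ is Lipschitz, and its derivative almost everywhere equals that of such a majorant. This derivative is at most $2\epsilon$ in absolute value.

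By Lemma 2, $\tilde\Phi(S)$ is covered by $C$ intervals of length $C\epsilon h$, and hence so is $\Phi(S)$. The sequence $\Phi(v^n)$ is nonincreasing and drops by at least $C^{-1}\epsilon^2$ at each counted index. Since $h\ge\epsilon$, the ball $B$ accounts for at most $Ch/\epsilon$ counted indices.

*Third step: summing over the balls.* We obtain

$$M(\epsilon)\le Ch^{1-N}/\epsilon=CA^{1-N}\epsilon^{-1/\omega}.$$

If $N\ge2$, this proves the claim, because $A$ is arbitrary.

If $N=1$, then $m=2$ and $\omega=1$. Take $A=1$. It is enough to show that $o(1/h)$ balls suffice, which is clear if $v(\mathcal G)$ is a point. Otherwise $v(\mathcal G)$ is a nondegenerate connected set of finite length. For small $h$, each ball of radius $h/2$ centered on it contains at least $h/2$ of that length.

By Proposition 2, the counted iterates lie within $o(1)$ of their limit as $\epsilon\to0$. The length of $v(\mathcal G)$ in a neighborhood shrinking to that limit tends to zero. So a maximal $h$-separated subset of the corresponding points $v(E^n)$ has $o(1/h)$ elements, as required. ∎

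## C Proofs of the results in §4

### C.1 Proof of Proposition 3

We use Whitney's extension theorem [12], with the norm estimate of [8, Theorem 2.3.6].

**Lemma 3 (Whitney extension).** *Let $K$ be a compact subset of a Euclidean space, and let $T_u$, $u\in K$, be polynomials of degree at most $p$. Suppose that for $0\le j\le p$ and $u,u'\in K$,*

$$\|\mathrm D^jT_u(u)\|\le M,\qquad\|\mathrm D^j(T_u-T_{u'})(u')\|\le M\|u-u'\|^{p-j},$$

*and that the left side of the second inequality is $o(\|u-u'\|^{p-j})$ uniformly as $\|u-u'\|\to0$. Then some compactly supported $\phi\in C^p$ has Taylor polynomial $T_u$ at each $u\in K$ and satisfies $\|\phi\|_{C^p}\le C(K,p)M$. A family of formal Taylor series whose truncations satisfy these hypotheses for all large $p$, with $M$ depending on $p$, is realized by a $C^\infty$ function.*

We seek $H$ in the form $H_0+\phi$. By (3), if $v^n\in\mathcal S$ then $G^n=\nabla\phi(v^n)$. In that case (2) becomes

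$$
2\nabla\phi(v^{n+1})-\nabla\phi(v^n)=-b\,(v^{n+1}-v^n),\qquad b=\frac{1-\beta\gamma}{\tau}+2a.\tag{4}
$$

Here $b>0$, because $a\ge\beta\gamma/\tau$. We solve (4) along the track, extend the solution, recover $f$, and estimate the residual. The constants below do not depend on $\eta_0$.

*First step: the gradient along the track.* Let $\varphi_t$ be the flow of $\dot s=\eta(s)$. Put $V=\eta\xi'$ and $q=\eta h=\eta_0\delta h^{p-1}$. By (T1), $\|V^{(j)}\|\le C_jq$ for $j\ge0$. By (T2), $\|V\|\ge C^{-1}q$ on $[1,\infty)$. Define

$$
w(s)=-b\sum_{i\ge1}2^{-i}\big(\xi(\varphi_{1-i}(s))-\xi(\varphi_{-i}(s))\big)=-b\int_0^\infty2^{-\lceil t\rceil}\,V(\varphi_{-t}(s))\,dt.
$$

Shifting the index of the sum gives

$$2w(\varphi_1(s))-w(s)=-b\big(\xi(\varphi_1(s))-\xi(s)\big).\tag{5}$$

We now estimate $w$. Since $|\varphi_t(s)-s|\le C\eta_0|t|$, tameness gives $q(\varphi_t(s))\le e^{C\eta_0|t|}q(s)$. The derivative of $1/\eta$ along the flow is $-\eta'/\eta$, which is bounded. Therefore

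$$\partial_s\varphi_t(s)=\eta(\varphi_t(s))/\eta(s)\le1+C\eta_0|t|.$$

Differentiating the identity on the left gives

$$\partial_s^2\varphi_t=\partial_s\varphi_t\cdot\big[(\eta'/\eta)(\varphi_t)\,\partial_s\varphi_t-\eta'/\eta\big].$$

All derivatives of $\eta'/\eta$ are bounded, so induction gives $|\partial_s^j\varphi_t|\le C_j(1+|t|)^j$ for $j\ge1$. For small $\eta_0$, we may thus differentiate under the integral any number of times.

Also $\|V(\varphi_{-t}(s))-V(s)\|\le C\eta_0te^{C\eta_0t}q(s)$ for $t\ge0$, so $w=-bV+O(\eta_0q)$. For small $\eta_0$ we conclude that

$$\|w^{(j)}\|\le C_jq\quad(j\ge0),\qquad\|w\|\asymp q\ \text{ on }[1,\infty).\tag{6}$$

*Second step: local extensions.* Fix $s\ge2$, and define $\pi(v)$ near $s$ by $\langle v-\xi(\pi),\xi'(\pi)\rangle=0$. After space is rescaled by $1/h(s)$, the curve has uniformly bounded derivatives and speed bounded below near $s$. The implicit function theorem therefore defines $\pi$ on the ball of radius $C^{-1}h(s)$ about $\xi(s)$, with $\|\mathrm D^j\pi\|\le C_jh(s)^{-j}$ for $j\ge1$.

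There is a constant $s_*\in(0,\frac12]$ such that, for $|s'-s|\le s_*$, the point $\xi(s')$ lies in this ball and $\pi(\xi(s'))=s'$. By local uniqueness, the germ of $\pi$ at $\xi(s')$ does not depend on $s$.

For $s'\ge s+s_*$, conditions (T2) and (T3) and tameness give

$$
\int_s^{s'}h^p\le C\rho^p,\qquad\max_{[s,s']}h\le C\rho,\qquad\text{where }\rho=\|\xi(s')-\xi(s)\|.\tag{7}
$$

In particular $\int_2^\infty h^p<\infty$. The curve is injective on $[2,\infty)$ and avoids the set $\Omega$ of its limit points as $s\to+\infty$.

Put $W(s)=-\int_s^\infty\langle w,\xi'\rangle$. The integrand is at most $C\eta_0\delta h^p$ in absolute value, so the integral converges. On the ball about $\xi(s)$, set

$$\psi(v)=W(\pi(v))+\langle w(\pi(v)),\,v-\xi(\pi(v))\rangle.$$

Then $\nabla\psi(\xi(s))=w(s)$. By (6) and the chain rule, on this ball,

$$\|\mathrm D^j\psi\|\le C_j\eta_0\,\delta(s)h(s)^{p-j}\qquad(j\ge1).\tag{8}$$

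*Third step: the global extension.* Let $K=\xi([2,\infty))\cup\Omega$. This compact set does not depend on $\eta_0$. Assign to $\xi(s)$ the Taylor polynomial of $\psi$ of degree $p$, and assign the zero polynomial to points of $\Omega$. The assigned derivatives are $O(\eta_0)$ and tend to zero as $s\to\infty$.

Let $2\le s<s'$, $\{u,u'\}=\{\xi(s),\xi(s')\}$, $\rho=\|u-u'\|$, and $\bar\delta(s)=\sup_{[s,\infty)}\delta$. We claim that

$$\|\mathrm D^j(T_u-T_{u'})(u')\|\le C\eta_0\,\bar\delta(s)\,\rho^{p-j}\qquad(0\le j\le p).\tag{9}$$

If $s'-s\le s_*$, Taylor's theorem and (8) at order $p+1$ give (9) with an additional factor $\rho/h(s)$, which is bounded. Otherwise, (7) gives $|W(s)-W(s')|\le C\eta_0\bar\delta(s)\rho^p$. Every other term on the left of (9) is a derivative of some order $i\ge\max\{j,1\}$ at one of the two points, multiplied by at most $C\rho^{i-j}$. By (7) and (8), it is at most $C\eta_0\bar\delta(s)\rho^{p-j}$. This proves (9). Letting $s'\to\infty$ along a subsequence extends it to pairs with one point in $\Omega$. Pairs within $\Omega$ are trivial.

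It remains to check the little-$o$ condition. For large $s$, the factor $\bar\delta(s)$ is small. For $s$ in a bounded range and $\rho$ small, (7) forces $s'-s\le s_*$, and the additional factor $\rho/h(s)$ is small. Lemma 3 now gives $\phi\in C^p$ with

$$\nabla\phi(\xi(s))=w(s)\quad(s\ge2),\qquad\|\phi\|_{C^p}\le C\eta_0.$$

Suppose in addition that $\delta/h^j\to0$ for every $j$. For $p'\ge p$, the two inequalities in (7) imply (7) with $p'$ in place of $p$. The same verification then applies at order $p'$, with $\delta h^{p-p'}$ in place of $\delta$. So we may take $\phi\in C^\infty$, with all derivatives zero on $\Omega$.

In this case, multiply $\phi$ by a smooth cutoff that equals one within distance $\epsilon$ of $\Omega$, vanishes beyond distance $3\epsilon$, and has $j$th derivatives $O(\epsilon^{-j})$. The product has $C^2$ norm at most $\eta_0$ for small $\epsilon$. Its gradient along a tail of the track is unchanged, and we use that tail below.

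*Fourth step: the cost and its trajectory.* Put

$$H=H_0+\phi,\qquad F=\big(H^*+\tfrac\tau2\|\cdot\|^2\big)^*,\qquad f=F-\tfrac\beta2\|\cdot\|^2.$$

For small $\eta_0$, the function $H$ is strongly convex and $f$ is as smooth as $\phi$. At corresponding points, $(\nabla^2F)^{-1}=(\nabla^2H)^{-1}+\tau I$. The choice of $a$ gives $\nabla^2f=\frac{\alpha+L}2I+O(\eta_0)$ everywhere, so Assumption 1 holds. The common minimizer of $F$ and $H$ is $U+O(\eta_0)$. It has rank $m>r$, so Assumption 2 holds.

Take $z^0=Z(\xi(s_1))$. Since $Z$ is injective, (4) and (5) show by induction that $v^n=\xi(s_n)$ and $G^n=w(s_n)$. By (6), $\|x^n-y^n\|\asymp q(s_n)$.

Finally, we compare $\operatorname{res}_n$ with $\|G^n\|$. Drop the index and put

$$\tilde G=\nabla F(x)+(x-\tilde P)/\mu,\qquad\tilde v=\tilde P+(\nu/\mu)(x-\tilde P)=v+\tau\tilde G.$$

By Lemma 1, each of $x-y$, $\tilde P-P$, and $\tilde v-v$ is $O(\eta_0)$. Since $\|y\|_2=\Gamma/2$, the matrix $\tilde P$ is a truncated singular value decomposition of $x$. The matrix $\tilde v$ is obtained from $x$ by rescaling the discarded singular values. After rescaling, these are $\sigma\Gamma/2+O(\eta_0)$, while the retained ones are $\Gamma/2+O(\eta_0)$. Hence $\tilde P=\Pi(\tilde v)$. As $\Pi$ is Lipschitz near $\mathcal S$,

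$$\|G-\tilde G\|=\|(v-\Pi(v))-(\tilde v-\Pi(\tilde v))\|/\nu\le C\|\tilde G\|.$$

Thus $\|G^n\|\le C\operatorname{res}_n$. Lemma 1(iii) gives the reverse inequality. ∎

### C.2 Proof of Proposition 4

*First step: lattice paths.* We define paths $\Lambda_i$ along the edges of $\mathbf Z^N$. The path $\Lambda_i$ runs from $0$ to a point $\zeta_i\ge0$ and stays in the box $[0,\zeta_i]$. Let $\Lambda_0$ be the origin.

To form $\Lambda_{i+1}$, take the next coordinate axis in cyclic order. Place three translates of the box along that axis, separated by gaps of width $g_i=\lceil3^{i/p}\rceil$. Put a copy of $\Lambda_i$ in each box, reflecting the middle copy within its box in all the other coordinates. The end of each of the first two copies then faces the start of the next across a gap. Join them by straight segments, which we call bridges.

The lengths satisfy $|\Lambda_{i+1}|=3|\Lambda_i|+2g_i$. Since $1\le g_i\le2\cdot3^{i/2}$, we get

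$$2\cdot3^{i-1}\le|\Lambda_i|\le4\cdot3^i\qquad(i\ge1).$$

The contribution of a gap to the size of the box is tripled once every $N$ steps. Therefore

$$
\|\zeta_i\|_1\le C\sum_{j<i}3^{j/p}\,3^{(i-j)/N}\le\begin{cases}C\,3^{i/D},&p\ne N,\\ C\,i\,3^{i/D},&p=N.\end{cases}\tag{10}
$$

We claim that a subpath of $\Lambda_i$ of length $t$, whose endpoints are at $\ell_1$ distance $\rho$, satisfies

$$t\le\rho+12\rho^p.\tag{11}$$

The endpoints need not be lattice points. Assume (11) for $\Lambda_i$, and consider a subpath of $\Lambda_{i+1}$. If it contains one of the two new bridges entirely, then $\rho\ge g_i$ and $t\le12\cdot3^i\le12\rho^p$. If it lies within a new bridge, then $t=\rho$. Otherwise it is a subpath of one copy, possibly extended by parts of the adjacent bridges. These parts point away from the box, so they add equal amounts to $t$ and $\rho$. This preserves (11).

*Second step: concatenation.* Put $h_i=\ell_i3^{-i/D}$. Consecutive values $h_i$ have bounded ratios. Concatenate the paths $h_1\Lambda_1,h_2\Lambda_2,\ldots$, translating each to start where the previous one ends. Parametrize the result $\Lambda$ so that each scaled lattice edge takes unit time. Let $I_i$ be the parameter interval of the $i$th block, and put $\Lambda(s)=0$ for $s<0$.

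The curve is bounded, by (10) and the summability assumptions. Let $h$ be a mollification of the step function equal to $h_i$ on $I_i$ and to $h_1$ for $s<0$. Then $h$ is tame, and $h\asymp h_i$ on $I_i$.

We verify (T3) for $\Lambda$. Split $[s,s']$ at the ends of the blocks. The boxes of the blocks are arranged in increasing order in every coordinate. So $\|\Lambda(s')-\Lambda(s)\|_1$ is the sum of the corresponding distances for the pieces. Together with (11), this also shows that $\Lambda$ is injective on $[0,\infty)$.

Consider a piece in $I_i$ with parameter length $t\ge1/4$ and endpoint distance $h_i\rho$. By (11), $\rho\ge1/52$, and so $t\le C\rho^p$. The integral of $h^p$ over the piece is thus at most $C(h_i\rho)^p$. There are at most two shorter pieces. When $s'-s\ge1/2$, each is adjacent to a piece of length at least $1/4$, whose integral bounds its own up to a constant. Summing over the pieces gives (T3).

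*Third step: smoothing.* Let $\xi$ be the convolution of $\Lambda$ with a smooth probability density supported in $[-\epsilon,\epsilon]$, where $\epsilon\le1/8$ is a small constant. Then (T1) holds, and $\|\xi-\Lambda\|\le C\epsilon h$.

For $s\ge1$ and $s'\ge s+1/2$, property (T3) of $\Lambda$ implies $\|\Lambda(s')-\Lambda(s)\|\ge C^{-1}(h(s)+h(s'))$. Hence (T3) passes to $\xi$ if $\epsilon$ is small enough.

For $1\le s\le s'\le s+1/2$, the interval $[s-\epsilon,s'+\epsilon]$ meets at most two edges. Their directions $e,e'$ are equal or orthogonal, by injectivity. Thus $\langle\xi',e+e'\rangle\ge C^{-1}h(s)$ on $[s,s']$, which gives (T2). ∎

### C.3 Proof of Theorem 2

Take a sequence $(\ell_i)$ as in Proposition 4, and embed the resulting track in $\mathcal S$. By mollifying a step function, choose a tame $\delta$ with $\delta\asymp\ell_i$ on $I_i$. Apply Proposition 3 with a fixed small $\eta_0$, and put

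$$k_i=3^{i(p+D-2)/D}.$$

On $I_i$ we have $\eta\asymp\ell_i^{p-1}3^{-i(p-2)/D}$. Crossing $I_i$ therefore takes time $\asymp\ell_i^{1-p}k_i$, which exceeds $k_i$ for large $i$. While $s_n\in I_i$,

$$\operatorname{res}_n\asymp\ell_i^p\,3^{-i(p-1)/D}=\ell_i^p\,k_i^{-\omega}.$$

The right side is nonincreasing in $i$, because $\varrho^p\le3^{(p-1)/D}$. Since $k_i/k_{i-1}$ is constant, we obtain for all large $i$

$$\min_{n\le k}\operatorname{res}_n\ge C^{-1}\ell_i^p\,k^{-\omega}\qquad(k_{i-1}<k\le k_i).\tag{12}$$

(i) Take $\ell_i=(i+i_0)^{-3}$, with $i_0$ large enough for the ratio condition. This sequence is admissible also when $p=N$. In (12) we have $i\asymp\log k$, which proves the claim for large $k$. All residuals are positive, so enlarging $C$ covers the remaining $k$.

(ii) Choose $i_1<i_2<\cdots$ with $\lambda_{\lfloor k_{i_j}\rfloor}\le4^{-jp}$, and set

$$\ell_i=\sum_{j\ge1}2^{-j}\varrho^{-|i-i_j|}.$$

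This sequence lies in $(0,1]$, is summable, and satisfies the ratio condition. Also $\ell_{i_j}\ge2^{-j}$. At $k=\lfloor k_{i_j}\rfloor$ with $j$ large, (12) shows that the quotient in the theorem is at least $C^{-1}2^{jp}$.

In both cases $\|x^n-y^n\|\asymp\operatorname{res}_n$, by Proposition 3. ∎

### C.4 Proof of Theorem 3

Since $m\ge3$, we have $N\ge2$. In a plane of $\mathbf R^N$, take

$$\xi(s)=(1+1/t)(\cos t,\sin t),\qquad h(s)=t^{-4},\qquad t=t(s)=(1+s^2)^{1/10}.$$

The function $h$ is tame. All derivatives of $t$ of positive order are $O(h)$, and $dt/ds\asymp h$ for $s\ge1$. In particular, (T1) holds.

Let $1\le s<s'$, and put $t_1=t(s)$, $t_2=t(s')$, and $\rho=\|\xi(s')-\xi(s)\|$. If $t_2-t_1\le1$, then $\rho\ge C^{-1}(t_2-t_1)$. This gives (T2).

For (T3) with $p=2$, let $s'\ge s+1/2$ and note that $\int_s^{s'}h^2\asymp\int_{t_1}^{t_2}t^{-4}\,dt$. If $t_2-t_1\le1$, then $t_1^{-4}\le C(t_2-t_1)$, so the integral is at most $C(t_2-t_1)^2\le C\rho^2$. Otherwise $\rho\ge1/t_1-1/t_2\ge t_1^{-2}/2$, and

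$$\int_{t_1}^{t_2}t^{-4}\,dt\le t_1^{-2}(1/t_1-1/t_2)\le2\rho^2.$$

Embed this track in $\mathcal S$ and apply Proposition 3 with $\delta(s)=1/\cosh s$. We obtain a $C^\infty$ cost. Along its trajectory, $t(s_n)\to\infty$ with increments tending to zero. The cluster set of $(v^n)$ is therefore the image of the unit circle in $\mathcal S$. By Lemma 1(i), the cluster set of $(x^n)$ is the image of that curve under the homeomorphism $v\mapsto v+\tau\nabla H(v)$. ∎

### C.5 Proof of Corollary 1

Each step lowers $g$ by at least $\gamma(1-\gamma L/2)\|\nabla g(u^n)\|^2$, and a bounded subset of $\mathbf R^N$ is covered by $Ch^{-N}$ balls of radius $h$. The proof in Appendix B.3 therefore applies with $\Phi=H=g$, $G^n=\nabla g(u^n)$, and no distance term.

For the lower bounds, keep the track of Proposition 4 in $\mathbf R^N$. In Appendix C.1, replace $w$ by

$$w(s)=-\frac{\xi(\varphi_1(s))-\xi(s)}{\gamma}=-\frac1\gamma\int_0^1V(\varphi_t(s))\,dt.$$

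The flow estimates of the first step again give (6). The second and third steps produce $g=\phi\in C^p$ with $\nabla g(\xi(s))=w(s)$ for $s\ge2$, and its gradient is $L$-Lipschitz for small $\eta_0$. The points $u^n=\xi(s_n)$ form a bounded gradient descent trajectory with $\|\nabla g(u^n)\|\asymp q(s_n)$. The computation in Appendix C.3 then applies unchanged. ∎
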